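\documentclass[a4paper,11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tasks}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FAIR}{\mathrm{FAIR}}
\newcommand{\BAL}{\mathrm{BAL}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}

\title{The Exact Price of Fairness in\\ Periodic Assignment with Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the assignment of periodic tasks to workers who belong to $k$ qualification groups. Tasks have fixed times and last less than one period, and there are no set-up times or further labor rules. An assignment is fair if every task belongs to one qualified group and the members of each group rotate through a single cyclic roster. For one group, van Lieshout and van Rossum showed that fairness costs at most one extra worker. We determine the worst-case cost for any number of groups. Compared with the best unrestricted, possibly aperiodic assignment, the total number of workers grows in the worst case by exactly $\sum_g \max\{1,d_g\}$, where $d_g$ is the number of other groups that share a task with group $g$. For $k\ge2$ groups, the price of fairness is therefore $k(k-1)$. We give a polynomial-time algorithm that uses at most $k^2$ extra workers. For every fixed $k\ge4$, it is NP-hard to approximate the best fair assignment with an additive error below $k(k-3)/16$. Finally, long-run balance within groups costs at most $k$ extra workers, so the known equivalence of fair and balanced assignments fails for every $k\ge3$.
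\end{abstract}

\section{Introduction}

Transport operators commonly divide their crew into groups and give each group a cyclic roster \cite{breugem}. The members of a group pass through the same tasks in the same order, so that none of them has reason to envy another. Van Lieshout and van Rossum \cite{lr} recently showed that this form of fairness is almost free when all workers are interchangeable: one worker beyond the minimum always suffices.

Crew members, however, are rarely interchangeable. Licenses and knowledge of routes and vehicles determine who may perform a task, and many tasks are open to several groups but not to all. The planner must then decide which roster receives each task, and this decision is the same in every period. A planner who ignores fairness can pass tasks back and forth between groups. It is not clear that the value of this freedom is bounded at all as the timetable grows. If it is, the single-group result suggests one worker per group.

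In this paper, we determine this value exactly. It is bounded independently of the timetable, but it is quadratic in the number of groups. In the worst case, each group accounts for one extra worker for every other group with which it shares a task.

\subsection{Problem Description}

Let $\tasks$ be a set of $n$ tasks that repeat with period $T$. Task $i$ has a start time $a_i\in[0,T)$, a duration $0<c(i)<T$, and an end time $b_i=[a_i+c(i)]_T$, where $[\cdot]_T$ denotes reduction modulo $T$. For $r\in\Z_{\ge0}$, its $r$-th occurrence occupies the open interval $(a_i+rT,\,a_i+c(i)+rT)$. Each worker belongs to one of the groups in $[k]=\{1,\dots,k\}$, and each task $i$ has a nonempty \emph{list} $\Lambda_i\subseteq[k]$ of qualified groups. As in \cite{lr}, a worker may start a task as soon as the previous one has ended.

Our benchmark for efficiency imposes neither fairness nor periodicity.

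\begin{definition}\label{def:opt}
The \emph{Assignment Problem with Qualifications} is to choose group sizes $q_1,\dots,q_k$ and a worker for every occurrence of every task such that:
\begin{enumerate}[a)]
\item The total number of workers $\sum_g q_g$ is minimized,
\item Each occurrence of task $i$ goes to a worker of a group in $\Lambda_i$, and no worker receives two overlapping occurrences.
\end{enumerate}
We call any solution of b) an \emph{assignment}, and denote the optimal value by $\OPT$.
\end{definition}

A \emph{cyclic roster} for a nonempty set of tasks is a cyclic order of that set. After finishing task $i$, a worker waits $[a_j-b_i]_T$ time units and then starts its successor $j$. One full turn takes $wT$ time units for some integer $w$. The roster is operated by $w$ workers who follow each other at a distance of one period. An empty set of tasks requires no workers.

\begin{definition}\label{def:fair}
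The \emph{Fair Periodic Assignment Problem with Qualifications} is to give each task $i$ to one group in $\Lambda_i$ and to construct rosters such that:
\begin{enumerate}[a)]
\item The total number of workers is minimized,
\item Each group performs its tasks in a single cyclic roster.
\end{enumerate}
We call any solution of b) a \emph{fair assignment}, and denote the optimal value by $\FAIR$.
\end{definition}

For $k=1$, this is the problem of \cite{lr}. For larger $k$, the interaction between groups is described by the \emph{qualification graph} $G=([k],E)$, in which two groups are adjacent if some list contains both. Let $d_g$ be the degree of group $g$, and define
\[
\Pi(G):=\sum_{g=1}^k\max\{1,d_g\}.
\]
We measure the \emph{price of fairness} in workers, as the largest possible value of $\FAIR-\OPT$. Our main result is that over the instances with qualification graph $G$, this price equals $\Pi(G)$.

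\subsection{Background and Related Literature}

The \emph{load} $L$ of a set of tasks is the largest number of them that are active at the same time. With a single group, $L$ workers suffice if fairness is not required \cite{korst,orlin}. For fair assignments, we use the following result.

\begin{theorem}[van Lieshout and van Rossum \cite{lr}]\label{thm:lr}
Every cyclic roster for a set of $n$ tasks with load $L$ needs at least $L$ workers. The \textsc{Nearest Neighbor} rule finds one with at most $L+1$ workers in $\mathcal{O}(n\log n)$ time. If at some time no task is active, there is one with $L$ workers.
\end{theorem}

Related constructions appear in cyclic register allocation \cite{dewerra}. Gachet and Meunier \cite{gm} study \emph{balanced} assignments, in which workers share each task equally in the long run. With a single group, balanced and fair assignments need the same number of workers \cite{gm,lr}. Both papers assume identical workers.

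On a finite horizon, Definition~\ref{def:opt} is the Tactical Fixed Interval Scheduling Problem (TFISP). This problem is NP-hard, and exact and approximate methods for it and its variants are given in \cite{jansen,kolen,kroon}. We are not aware of earlier bounds on the price of fairness with several groups, or of earlier work that determines the additive approximability of the TFISP in terms of $k$.

Our proofs build on several ideas from discrepancy theory. Rounding one binary digit at a time is the method of Lov\'asz, Spencer and Vesztergombi \cite{lsv}. Pairing consecutive endpoints is the usual way to color intervals evenly, see Antoniadis et al.\ \cite{antoniadis}. Our two-group gadget is inspired by Knuth's extremal examples for two-way rounding \cite{knuth}. The lower bounds encode an adaptive adversary in a family of nested intervals. Their analysis draws on B\'ar\'any's work on balancing games \cite{barany}, and on the lower bound for the carpool problem of Ajtai et al.\ \cite{ajtai}.

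\subsection{Main Contributions}

This paper makes four contributions. First, we prove that $\FAIR\le\OPT+\Pi(G)$, and give a polynomial-time algorithm that uses at most $\OPT+k^2$ workers. If positions cannot be moved between groups, then $\max\{1,2d_g\}$ extra workers in each group $g$ suffice. Second, we construct for every graph $G$ an instance with $\FAIR=\OPT+\Pi(G)$. The price of fairness for $k\ge2$ groups is thus exactly $k(k-1)$, although attaining it requires a number of tasks that is at least exponential in $k$. Third, we show that unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time algorithm has additive error $\Omega(k^2)$, even with respect to $\FAIR$. Fourth, we show that balanced assignments need at most $\OPT+k$ workers, and can therefore save $k(k-2)$ workers over fair ones.

\section{Fair Periodic Assignment with Qualifications}\label{sec:upper}

This section proves the upper bounds. We first relax arbitrary assignments to fractional ones, and then present an algorithm that rounds them.

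\subsection{Theory}

View the tasks as arcs on a circle of length $T$. Their endpoints cut the circle into at most $2n$ open arcs, which we call \emph{slots}. Let $\tasks(t)$ be the set of tasks that are active in slot $t$. Let $\e_g$ be the $g$-th unit vector of $\mathbb{R}^k$. We write edges of $G$ as $gh$ with $g<h$, and put $v_{gh}:=\e_g-\e_h$.

A \emph{fractional allocation} $x$ gives each task $i$ a vector $x_i\in\mathbb{R}^k_{\ge0}$ that is supported on $\Lambda_i$ and sums to one. If all $x_i$ are unit vectors, then $x$ is an \emph{allocation}. Define
\[
\ell(x,t):=\sum_{i\in\tasks(t)}x_i
\qquad\text{and}\qquad
L_g(x):=\max_t\ \ell_g(x,t).
\]
For an allocation $y$, the number $L_g(y)$ is the load of the tasks of group $g$. Let $\LP$ be the minimum of $\sum_gL_g(x)$ over all fractional allocations, which can be computed by linear programming.

A set of occurrences can be performed by $q$ workers if and only if at most $q$ of them are active at any time, as follows by assigning them greedily in order of start time. To specify an assignment, it therefore suffices to give a sequence of allocations $y^0,y^1,\dots$, where $y^r$ distributes the $r$-th occurrences over the groups. We say that the sequence \emph{respects} $q=(q_1,\dots,q_k)$ if no group $g$ ever has more than $q_g$ active occurrences.

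\begin{lemma}\label{lem:average}
If the group sizes $q$ admit an assignment, then some periodic sequence of allocations respects $q$, and some fractional allocation $x$ satisfies $L_g(x)\le q_g$ for all $g$. In particular, $\LP\le\OPT$.
\end{lemma}

\begin{proof}
Take a sequence that respects $q$. There are finitely many allocations, so $y^{r_0}=y^{r_0+P}$ for some $r_0\ge0$ and $P\ge1$. Only occurrences with index $r-1$ or $r$ are active during $[rT,(r+1)T)$. Repeating $y^{r_0+1},\dots,y^{r_0+P}$ indefinitely creates no new pair of consecutive allocations, so the resulting periodic sequence respects $q$.

Let $x$ be the average of these $P$ allocations, and fix a time $\tau\in[0,T)$ in slot $t$. For $r\ge1$, every task in $\tasks(t)$ has exactly one active occurrence at time $\tau+rT$. Its index runs through all residues modulo $P$ as $r$ runs from $1$ to $P$. Averaging the loads at these $P$ times gives $\ell_g(x,t)\le q_g$.
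\end{proof}

To round $x$, we repeatedly split a set of tasks between two groups. The difference between the two parts need not be small, but it must be nearly constant over time. We also need to control the parity of the constant.

\begin{lemma}\label{lem:sign}
Given $\mathcal{J}\subseteq\tasks$ and an integer $\pi$, one can find in polynomial time signs $\sigma_i\in\{-1,1\}$ for $i\in\mathcal{J}$ and an integer $\kappa\equiv\pi\pmod 2$ such that $\sigma(t):=\sum_{i\in\mathcal{J}\cap\tasks(t)}\sigma_i$ satisfies $|\sigma(t)-\kappa|\le1$ for every slot $t$.
\end{lemma}

\begin{proof}
If $\mathcal{J}$ is empty, take $\kappa\in\{0,1\}$. Otherwise, perturb the endpoints of the tasks in $\mathcal{J}$ so that they become distinct, without changing which tasks contain the midpoint of any slot. These endpoints divide the circle into gaps, in which the number of active tasks of $\mathcal{J}$ is alternately even and odd. Call a gap a \emph{reference gap} if this number has the parity of $\pi$.

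Consider two perfect matchings on the endpoints. The first joins the start and the end of each task. The second joins the two endpoints that bound each gap that is not a reference gap. The union of two matchings is bipartite, so we can label the endpoints with $\pm1$ such that matched endpoints have opposite labels. Let $\sigma_i$ be the label of the start of task $i$.

By the first matching, passing an endpoint changes the signed sum of the active tasks by the label of that endpoint. By the second matching, the sum therefore has the same value $\kappa$ in all reference gaps, and equals $\kappa\pm1$ in the other gaps. Finally, $\kappa$ has the parity of the number of active tasks in a reference gap.
\end{proof}

\subsection{Algorithms}

Algorithm~\ref{alg:round}, which we call \textsc{Round-and-Rotate}, removes the binary digits of a fractional allocation one by one, starting with the least significant. Each round moves load along the edges of $G$. The part of this movement that is constant over time is recorded in offsets $\gamma_{gh}$. It only transfers positions between groups, and does not affect the total number of workers.

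Two refinements make the analysis exact. The parity in Lemma~\ref{lem:sign} is chosen so that the offsets end up integral. In addition, a global sign $\omega$ prevents any group from receiving the largest possible error in the same slot in every round.

\begin{algorithm}[ht]
\caption{\textsc{Round-and-Rotate}, applied to a fractional allocation $x$}\label{alg:round}
\begin{algorithmic}[1]
\STATE Set $R\gets\lceil\log_2(2nk)\rceil+1$ and $J\gets R+\lceil\log_2n\rceil$
\STATE Round each entry of $x$ up or down to a multiple of $2^{-J}$, keeping the sum of each $x_i$ equal to one, and call the result $y$\label{line:init}
\STATE Set $\gamma_{gh}\gets0$ for $gh\in E$, and let $\mathcal{K}$ contain all pairs $(g,t)$ of a group and a slot
\FOR{$j=J,J-1,\dots,1$}
\STATE For each task $i$, split the groups $g$ for which $2^jy_{ig}$ is odd into pairs\label{line:pair}
\STATE For each $gh\in E$, let $\mathcal{J}_{gh}$ be the set of tasks that pair $g$ with $h$
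\STATE Apply Lemma~\ref{lem:sign} to each $\mathcal{J}_{gh}$ with $\pi=2^j\gamma_{gh}$, obtaining $\sigma^{gh}$ and $\kappa_{gh}$
\STATE Set $\varepsilon^j(t)\gets\sum_{gh\in E}\big(\sigma^{gh}(t)-\kappa_{gh}\big)v_{gh}$ for each slot $t$, and $\omega_j\gets1$
\IF{$j\le R$}
\STATE Choose $\omega_j\in\{-1,1\}$ such that $\omega_j\varepsilon^j_g(t)>0$ for at most half of the pairs in $\mathcal{K}$\label{line:flip}
\STATE Remove all pairs with $\omega_j\varepsilon^j_g(t)\le0$ from $\mathcal{K}$
\ENDIF
\STATE Set $y_i\gets y_i+2^{-j}\omega_j\sigma^{gh}_iv_{gh}$ for all $gh\in E$ and $i\in\mathcal{J}_{gh}$
\STATE Set $\gamma_{gh}\gets\gamma_{gh}+2^{-j}\omega_j\kappa_{gh}$ for all $gh\in E$
\ENDFOR
\STATE \textbf{return} $y$, with a \textsc{Nearest Neighbor} roster for each group
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:round}
Given a rational fractional allocation $x$, \textsc{Round-and-Rotate} computes an allocation $y$ in polynomial time. There is a vector $\Delta\in\Z^k$ with $\sum_g\Delta_g=0$ such that
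\[
L_g(y)<L_g(x)+\Delta_g+d_g\qquad\text{if } d_g\ge1,
\]
while $L_g(y)=L_g(x)$ and $\Delta_g=0$ if $d_g=0$.
\end{theorem}

\begin{proof}
There are $\mathcal{O}(\log(2nk))$ rounds, and each takes polynomial time.

For correctness, we claim that at the start of round $j$, the vector $y$ is a fractional allocation, and all its entries and all offsets are multiples of $2^{-j}$. This holds for $j=J$. If it holds in round $j\ge1$, then $\sum_g2^jy_{ig}=2^j$ is even, so the pairing in Line~\ref{line:pair} exists. Paired groups belong to $\Lambda_i$, and are therefore adjacent in $G$. The update changes every odd multiple of $2^{-j}$ by $\pm2^{-j}$, preserves the sum of each $y_i$, and leaves the other entries unchanged. Hence all entries become nonnegative multiples of $2^{1-j}$. Since $\kappa_{gh}\equiv2^j\gamma_{gh}\pmod2$, the offsets become multiples of $2^{1-j}$ as well. This proves the claim.

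After the last round, $y$ is thus an allocation, and $\Delta:=\sum_{gh\in E}\gamma_{gh}v_{gh}$ is an integer vector with sum zero. Let $x'$ be the result of Line~\ref{line:init}. Summing the updates gives
\begin{equation}\label{eq:error}
\ell(y,t)=\ell(x',t)+\Delta+\sum_{j=1}^J2^{-j}\omega_j\varepsilon^j(t),
\end{equation}
where $|\varepsilon^j_g(t)|\le d_g$ by Lemma~\ref{lem:sign}.

The choice in Line~\ref{line:flip} is possible because no pair satisfies the inequality for both signs. Initially $|\mathcal{K}|\le2nk<2^R$, so $\mathcal{K}$ is empty at the end. For every pair $(g,t)$, there is thus a round $j\le R$ with $\omega_j\varepsilon^j_g(t)\le0$. If $d_g\ge1$, it follows that coordinate $g$ of the sum in \eqref{eq:error} is at most $d_g-2^{-R}$. Moreover, $\ell_g(x',t)-\ell_g(x,t)<n2^{-J}\le2^{-R}$. Together, these bounds give the strict inequality. If $d_g=0$, every list that contains $g$ is a singleton, so the entries of group $g$ never change and $\Delta_g=0$.
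\end{proof}

Applying the algorithm to a suitable fractional allocation bounds the price of fairness.

\begin{corollary}\label{cor:upper}
Every instance satisfies $\FAIR\le\OPT+\Pi(G)$. For fixed $k$, a fair assignment that meets this bound can be found in polynomial time. If $k$ is part of the input, one with at most $\LP+2|E|+k\le\OPT+k^2$ workers can be found in polynomial time.
\end{corollary}

\begin{proof}
Among the integer vectors $q\in\{0,\dots,n\}^k$ for which some fractional allocation $x$ satisfies $L_g(x)\le q_g$ for all $g$, choose one with the smallest sum. This takes $(n+1)^k$ linear programs, and $\sum_gq_g\le\OPT$ by Lemma~\ref{lem:average}. Apply Theorem~\ref{thm:round} to $x$. As $L_g(y)$, $q_g$ and $\Delta_g$ are integers,
\[
L_g(y)+1\le q_g+\Delta_g+\max\{1,d_g\}\qquad\text{for all }g.
\]
By Theorem~\ref{thm:lr}, summing over $g$ proves the first two statements. For the third, apply Theorem~\ref{thm:round} to a fractional allocation that attains $\LP$, and use $\sum_gd_g=2|E|\le k(k-1)$.
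\end{proof}

\subsection{Fixed Group Sizes}

Corollary~\ref{cor:upper} may shrink one group and enlarge another. This is undesirable when the staff has already been hired or when wages differ between groups. At the expense of a factor of two, we can bound each group separately. We also record a bound that is better when the qualification graph is dense and there are few tasks.

\begin{theorem}\label{thm:groups}
Suppose that the group sizes $q$ admit an assignment. Each of the following can be found in polynomial time:
\begin{enumerate}[a)]
\item A fair assignment in which every group $g$ has at most $q_g+\max\{1,2d_g\}$ workers,
\item A fair assignment in which every group $g$ has at most $q_g+\mathcal{O}(\log(2nk))$ workers.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:average}, linear programming yields a fractional allocation $x$ with $L_g(x)\le q_g$ for all $g$.

a) For any family of circular arcs, one can find signs with $|\sigma(t)|\le2$ for all $t$ in polynomial time \cite[Theorem~7]{antoniadis}. Use these signs, with $\kappa=0$, in place of Lemma~\ref{lem:sign}. Then $\Delta=0$ and $|\varepsilon^j_g(t)|\le2d_g$, so the proof of Theorem~\ref{thm:round} gives $L_g(y)\le q_g+2d_g-1$ if $d_g\ge1$, and $L_g(y)\le q_g$ otherwise. Now apply Theorem~\ref{thm:lr}.

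b) We use the block technique of Bohus \cite{bohus}. Suppose that $x$ has $N>0$ nonintegral entries. For each group $g$, form three sequences from its nonintegral entries $x_{ig}$. The first is sorted by $a_i$, the second is sorted by $b_i$, and the third contains the entries with $a_i>b_i$ in any order. Cut each sequence into blocks of 12 entries, ignoring an incomplete last block.

Consider the fractional allocations that agree with $x$ on its integral entries and on all block sums. They form a polytope in $N$ nonnegative variables, given by at most $N/2$ task equations and $3N/12$ block equations. A vertex of this polytope thus has at most $3N/4$ nonintegral entries. For a time $\tau\in[0,T)$ in slot $t$, we have
\[
\ell_g(x,t)=\sum_{i:\,a_i<\tau}x_{ig}-\sum_{i:\,b_i<\tau}x_{ig}+\sum_{i:\,a_i>b_i}x_{ig},
\]
and moving to a vertex changes each of the three sums by at most 11. After $\mathcal{O}(\log(2nk))$ such moves we reach an allocation, to which we apply Theorem~\ref{thm:lr}.
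\end{proof}

\section{The Price of Fairness}\label{sec:lower}

We now show that the bound $\Pi(G)$ is attained for every graph. The proof has three steps. First, we construct a fractional allocation on two groups for which the error of every rounding varies by almost two. Next, we nest copies of this construction so that the errors of all edges add up. Finally, we add tasks that allow an unrestricted assignment to imitate the fractional allocation, but that are of no help to a fair one.

\subsection{Patterns}

The first two steps take place on a finite horizon.

\begin{definition}\label{def:pattern}
A \emph{pattern} consists of slots $0,\dots,M-1$, a set of tasks that each have a list and occupy consecutive slots, and a \emph{target} $m(t)\in\mathbb{Q}^k$ for each slot $t$. The entries of $m(t)$ sum to the number of tasks in slot $t$. The first and last slot contain no tasks and have target zero. The pattern is \emph{$p$-fractional} if $m(t)=\ell(x,t)$ for all $t$, for some fractional allocation $x$ whose entries are multiples of $1/p$.
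\end{definition}

For an allocation $y$ of a pattern, define the \emph{deviation} in slot $t$ and the \emph{excess} of group $g$ as
\[
\delta(y,t):=\ell(y,t)-m(t)
\qquad\text{and}\qquad
D_g(y):=\max_t\ \delta_g(y,t).
\]
The entries of a deviation sum to zero, and $D_g(y)\ge0$ because the first slot is empty.

Patterns can be concatenated, and they can be \emph{nested}. The pattern $X[W]$ is obtained by replacing every slot $t$ of $X$ with a separate copy of $W$. The tasks of $X$ that occupied slot $t$ now occupy all slots of this copy, and the target of $t$ is added to all its targets. Both operations preserve $p$-fractionality. Let $W^0$ be a single empty slot, and let $W^{j+1}:=W^j[W]$.

\begin{lemma}\label{lem:nest}
Let $y$ be an allocation of $W^N$, and let $S_j$ be the set of deviations of its restriction to $W^j$. Then:
\begin{enumerate}[a)]
\item $\{0\}=S_0\subseteq S_1\subseteq\dots\subseteq S_N$, and $s_g\le D_g(y)$ for all $s\in S_N$ and all $g$,
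\item For every $j<N$ and $s\in S_j$, there is an allocation $y'$ of $W$ such that $s+\delta(y',u)\in S_{j+1}$ for all slots $u$ of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ be the deviation in slot $t$ of $W^j$, and let $y'$ be the restriction of $y$ to the copy of $W$ that replaces $t$. The deviation of $W^{j+1}$ in slot $u$ of this copy is $s+\delta(y',u)$, which proves b). Taking the first slot for $u$ gives the inclusions in a). The inequality is the definition of $D_g(y)$.
\end{proof}

If all tasks of a $p$-fractional pattern have the list $\{g,h\}$, then every deviation is a multiple of $v_{gh}$. The next lemma forces these multiples to be far apart.

\begin{lemma}\label{lem:gadget}
For all groups $g<h$ and every integer $p\ge2$, there is a $p$-fractional pattern, with all lists equal to $\{g,h\}$, in which every allocation has two deviations $\alpha v_{gh}$ and $\beta v_{gh}$ with $\beta-\alpha\ge2-2/p$.
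\end{lemma}

\begin{proof}
Say that task $i$ has \emph{weight} $w$ if $x_i=w\e_g+(1-w)\e_h$. The deviation in slot $t$ is $f(t)v_{gh}$, where $f(t)$ is the number of active tasks given to $g$ minus the total weight of all active tasks.

Let $Z$ be the following pattern on the slots $0,\dots,2p$, shown in Figure~\ref{fig:gadget}. For $j=1,\dots,p-1$, one task of weight $1-j/p$ occupies slots $2j-1$ and $2j$, and one task of weight $j/p$ occupies slots $2j$ and $2j+1$. The total weight is an integer in every even slot, and it is $1-1/p$ in every odd slot. Hence $f$ takes values in $\Z$ on even slots and in $\Z+1/p$ on odd slots. Each task occupies one even and one odd slot among $0,\dots,2p-1$, so
\[
\sum_{j=1}^pf(2j-1)=\sum_{j=1}^pf(2j-2).
\]
For some $j$ we therefore have $f(2j-1)\le f(2j-2)$. It follows that $f$ takes an integer value $u$, and also a value that is at most $u-(1-1/p)$.

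Let $Y$ be the pattern on the slots $0,\dots,p$ in which each slot $\theta\in\{1,\dots,p-1\}$ contains its own task of weight $\theta/p$, and consider an allocation of $Y[Z]$. For each $\theta\in\{0,\dots,p-1\}$, the copy of $Z$ in slot $\theta$ shows that $f$ takes a value $u_\theta\in\Z-\theta/p$, and also a value that is at most $u_\theta-(1-1/p)$. The numbers $u_\theta$ are $p$ distinct multiples of $1/p$, so the largest and the smallest differ by at least $1-1/p$. Hence $\max f-\min f\ge2(1-1/p)$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.15]
\foreach \t in {0,...,9} {\draw[dotted] (\t,0) -- (\t,2.1);}
\draw[->] (0,0) -- (9.3,0);
\foreach \t in {0,...,8} {\node at (\t+0.5,-0.3) {\small $\t$};}
\foreach \s/\w in {1/3,3/2,5/1} {\draw[thick,|-|] (\s+0.05,1.4) -- node[above,fill=white,inner sep=2pt,yshift=1pt] {\small $\w/4$} (\s+1.95,1.4);}
\foreach \s/\w in {2/1,4/2,6/3} {\draw[thick,|-|] (\s+0.05,0.5) -- node[above,fill=white,inner sep=2pt,yshift=1pt] {\small $\w/4$} (\s+1.95,0.5);}
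\end{tikzpicture}
\caption{The pattern $Z$ for $p=4$, with the weight of each task.}\label{fig:gadget}
\end{figure}

\subsection{Theory}

Concatenating these gadgets is not enough, because their errors would occur at different times. Nesting makes every gadget appear on top of every deviation that has been reached so far. As in the balancing games of \cite{barany}, the set of deviations must then extend in all directions $v_{gh}$ at once.

\begin{theorem}\label{thm:excess}
Let $G$ be a graph with at least one edge, and let $p\ge2$ be an integer. There is a $p$-fractional pattern, whose lists are exactly the edges of $G$, in which every allocation $y$ satisfies
\[
\sum_{g=1}^kD_g(y)\ge\Big(2-\frac2p\Big)|E|.
\]
\end{theorem}

\begin{proof}
Put $\lambda:=2-2/p$. Let $W$ be the concatenation of the patterns of Lemma~\ref{lem:gadget} for all edges of $G$, and let $N:=2pk|E|^2$. Suppose that an allocation $y$ of $W^N$ has $\sum_gD_g(y)<\lambda|E|$, and let $S_0,\dots,S_N$ be as in Lemma~\ref{lem:nest}.

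We first find a level at which these sets stop growing in certain directions. Let $\varphi:=(1,2,\dots,k)$, and for $gh\in E$ let $\varphi^{gh}:=\varphi+(h-g)\e_g$. The entries of $\varphi^{gh}$ lie in $[k]$, and $\langle\varphi^{gh},v_{gh}\rangle=0$. Define
\[
H_j:=\sum_{gh\in E}\ \max_{s\in S_j}\ \langle\varphi^{gh},s\rangle.
\]
Each term is a multiple of $1/p$ and is nondecreasing in $j$. Moreover, $H_0=0$ and $H_N\le|E|\,k\sum_gD_g(y)<N/p$. Hence there is a $j<N$ such that no term changes between $j$ and $j+1$. Put $S:=S_{j+1}$.

Fix an edge $gh$, and let $s$ maximize $\varphi^{gh}$ over $S_j$. By the choice of $j$, it also maximizes $\varphi^{gh}$ over $S$. By Lemmas~\ref{lem:nest} and~\ref{lem:gadget}, the set $S$ contains points $s+\alpha v_{gh}$ and $s+\beta v_{gh}$ with $\beta-\alpha\ge\lambda$. Since $v_{gh}$ is orthogonal to $\varphi^{gh}$, we conclude that
\begin{equation}\label{eq:jump}
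\varphi^{gh}\text{ has two maximizers in $S$ whose $g$-th coordinates differ by at least $\lambda$.}
\end{equation}

We now add up these differences. Let $s^0$ maximize $\varphi$ over $S$, and fix a group $g$. Suppose that $s$ and $s'$ maximize $\varphi+\tau\e_g$ and $\varphi+\tau'\e_g$ over $S$, where $\tau<\tau'$. Adding the two optimality inequalities gives $(\tau'-\tau)(s'_g-s_g)\ge0$. Thus the $g$-th coordinate of a maximizer never decreases as $\tau$ increases. At $\tau=0$ it can be taken to be $s^0_g$. By \eqref{eq:jump}, it jumps by at least $\lambda$ at $\tau=h-g$ for every neighbor $h>g$, and these values of $\tau$ are positive and distinct. Therefore
\[
D_g(y)\ \ge\ \max_{s\in S}s_g\ \ge\ s^0_g+\lambda\,\big|\{h>g: gh\in E\}\big|.
\]
Summing over $g$ and using $\sum_gs^0_g=0$ gives $\sum_gD_g(y)\ge\lambda|E|$, a contradiction.
\end{proof}

\subsection{Relays}

Theorem~\ref{thm:excess} separates allocations from fractional allocations, whereas the price of fairness compares them with actual assignments. We bridge this difference with tasks that last almost a full period, which we call \emph{relays}. If consecutive occurrences of a relay go to different groups, one unit of load moves between these groups at the start time of the relay. With enough relays, an unrestricted assignment can cancel all errors that average to zero over the periods. In a fair assignment, a relay stays with one group and only adds a constant to its load.

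\begin{lemma}\label{lem:relay}
Let $X$ be a $p$-fractional pattern with at least two slots, whose lists are exactly the edges of $G$. There is an instance with qualification graph $G$, and lists of size at most two, such that
\[
\FAIR-\OPT\ \ge\ k+\min_y\ \sum_{g=1}^k\lfloor D_g(y)\rfloor,
\]
where $y$ ranges over the allocations of $X$.
\end{lemma}

\begin{proof}
Let $X$ have $M$ slots and targets $m(t)=\ell(x,t)$. Number the groups so that each component of $G$ consists of consecutive groups, and fix a spanning forest $F$ with the same components as $G$. Let $Q$ be an integer that is at least as large as all entries of all targets. Set $T:=5M$, and call $(5t,5t+5)$ \emph{block} $t$. The instance has four kinds of tasks:
\begin{itemize}
\item \textbf{Core tasks.} Each task of $X$ that occupies slots $t,\dots,t'$ becomes a task $(5t,5t'+5)$ with the same list.
\item \textbf{Fillers.} For each group $g$ and slot $t$, there are $Q-\lceil m_g(t)\rceil$ tasks $(5t,5t+5)$ with list $\{g\}$.
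\item \textbf{Anchors.} For each group $g$ and slot $t$, there is one task with start time $5t+2$, duration $T-1$ and list $\{g\}$.
\item \textbf{Relays.} For each $gh\in F$ and slot $t\ge1$, there are $K$ tasks with start time $5t$, duration $T-1$ and list $\{g,h\}$. The number $K$ is chosen below.
\end{itemize}
The qualification graph is $G$. Put $B:=k(Q+M)+K(M-1)|F|$, where the last term is the number of relays.

\emph{Step 1: $\OPT\le B$.} We construct a sequence of allocations with period $p$. All superscripts $r$ are read modulo $p$. Since the entries of $x$ are multiples of $1/p$, it is the average of $p$ allocations $y^0,\dots,y^{p-1}$ of $X$. We distribute the $r$-th occurrences of the core tasks according to $y^r$.

Next, we choose the loads that we want to achieve. Let $\mu_g(t):=m_1(t)+\dots+m_g(t)$, with $\mu_0(t)=0$. For $r=0,\dots,p-1$, put
\[
\widehat m^r_g(t):=\lfloor\mu_g(t)+r/p\rfloor-\lfloor\mu_{g-1}(t)+r/p\rfloor .
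\]
Then $\widehat m^r_g(t)\le\lceil m_g(t)\rceil$. Because $\mu_g(t)$ is a multiple of $1/p$, the average of $\widehat m^r(t)$ over $r$ is $m(t)$. Every list lies within a component of $G$. Hence, on each component, $m(t)$ and $\ell(y^r,t)$ have the same integer sum, and $\widehat m^r(t)$ has this sum as well. There are therefore unique integers $\eta^r_{gh}(t)$ with
\begin{equation}\label{eq:correction}
\widehat m^r(t)-\ell(y^r,t)=\sum_{gh\in F}\eta^r_{gh}(t)\,v_{gh}.
\end{equation}
The left-hand side vanishes for $t\in\{0,M-1\}$, and it sums to zero over $r$. The vectors $v_{gh}$ with $gh\in F$ are linearly independent, so each $\eta^r_{gh}(t)$ has the same two properties.

Fix $gh\in F$ and omit it from the notation. For each $t\ge1$, consider the cyclic system
\[
z^r(t)-z^{r-1}(t)=\eta^r(t)-\eta^r(t-1),\qquad r=0,\dots,p-1.
\]
Its right-hand sides sum to zero, so it has a solution in nonnegative integers. Choose $K$ at least as large as all these integers, over all edges of $F$. Of the $K$ relays of edge $gh$ that start at time $5t$, we give the $r$-th occurrence to $g$ for exactly $z^r(t)$ of them, and to $h$ for the others.

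During block $t$ of period $r$, a relay with start time $5u$ can only be active in its $r$-th occurrence if $u\le t$, and only in its $(r-1)$-th occurrence if $u>t$. Put $C^r:=\sum_{u=1}^{M-1}z^r(u)$. Among these $K(M-1)$ occurrences, the number given to $g$ is
\[
\sum_{u=1}^{t}z^r(u)+\sum_{u=t+1}^{M-1}z^{r-1}(u)=C^{r-1}+\eta^r(t).
\]
For $t=M-1$, this identity reads $C^r=C^{r-1}$, so $C^r$ does not depend on $r$. Summing over $F$, the load vector of the relays is therefore at most $\rho^*+\sum_{gh\in F}\eta^r_{gh}(t)v_{gh}$, where $\rho^*$ is a fixed vector of nonnegative integers that sum to the number of relays. By \eqref{eq:correction}, the total load of group $g$ in this block is at most
\[
\rho^*_g+\widehat m^r_g(t)+\big(Q-\lceil m_g(t)\rceil\big)+M\ \le\ \rho^*_g+Q+M.
\]
As tasks are open intervals, the same bound holds at the boundaries of blocks. Summing over $g$ gives $\OPT\le B$.

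\emph{Step 2: the lower bound on $\FAIR$.} Consider any fair assignment. Let $y$ be its allocation of the core tasks, and let $\rho_g$ be the number of relays of group $g$. Within block $t$, the active core tasks and fillers do not change, and all anchors and relays are active during the window $(5t+2,5t+4)$. The load of group $g$ is therefore
\[
L=\rho_g+Q+M+\max_t\big(\ell_g(y,t)-\lceil m_g(t)\rceil\big)=\rho_g+Q+M+\lfloor D_g(y)\rfloor,
\]
and it is attained throughout the window of some block $t$.

Suppose that the roster of group $g$ has only $L$ workers. Then no worker waits during this window. The anchor of $g$ and $t$ ends at time $5t+1$, so its successor must start in $[5t+1,5t+2]$. The only task of group $g$ that does so is this anchor itself. This is impossible, because the roster is a single cycle and contains $M\ge2$ anchors. Hence group $g$ needs at least $L+1$ workers. Summing over $g$, the fair assignment uses at least $B+k+\sum_g\lfloor D_g(y)\rfloor$ workers.
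\end{proof}

We are now ready to prove the main result.

\begin{theorem}\label{thm:main}
For every graph $G$, the maximum of $\FAIR-\OPT$ over all instances with qualification graph $G$ equals $\Pi(G)$. It is attained by an instance in which every list contains at most two groups.
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. If $G$ has no edges, then $\Pi(G)=k$, and we apply Lemma~\ref{lem:relay} to the pattern that consists of two empty slots.

Otherwise, take the pattern of Theorem~\ref{thm:excess} with $p=2|E|$, so that $\sum_gD_g(y)\ge2|E|-1$ for every allocation $y$. Let $k'$ be the number of groups with positive degree. All other groups have excess zero, so $\sum_g\lfloor D_g(y)\rfloor>2|E|-1-k'$. Both sides are integers, and hence $\sum_g\lfloor D_g(y)\rfloor\ge2|E|-k'$. Lemma~\ref{lem:relay} now gives an instance with
\[
\FAIR-\OPT\ge2|E|+k-k'=\Pi(G).\qedhere
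\]
\end{proof}

\begin{corollary}\label{cor:price}
For $k\ge2$ groups, the price of fairness is exactly $k(k-1)$ workers.
\end{corollary}

\begin{proof}
We have $\max\{1,d_g\}\le k-1$ for all $g$, with equality in the complete graph.
\end{proof}

The instances that attain this price are large, and they have to be. By Theorem~\ref{thm:groups}b), every instance satisfies $\FAIR-\OPT=\mathcal{O}(k\log(2nk))$, so a difference of $k(k-1)$ requires $2^{\Omega(k)}$ tasks.

\section{Hardness of Approximation}\label{sec:hard}

Theorem~\ref{thm:main} limits what any algorithm can guarantee with respect to $\OPT$. One might still hope to come much closer to $\FAIR$ than \textsc{Round-and-Rotate} does. We rule this out by nesting a different gadget, whose error is zero or nonzero depending on the answer to an NP-complete problem.

An instance of \textsc{3-Dimensional Matching} consists of disjoint sets $A_1,A_2,A_3$ of equal size and a set of triples in $A_1\times A_2\times A_3$. It is NP-complete to decide whether there is a \emph{perfect matching}, that is, a set of triples that covers every element exactly once \cite{karp}. We may assume that each element $a$ lies in $n_a\ge1$ triples.

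\begin{lemma}\label{lem:3dm}
Given an instance of \textsc{3-Dimensional Matching}, one can construct in polynomial time a pattern on three groups, with integer targets and lists of size two, such that some allocation has deviation zero in all slots if and only if there is a perfect matching.
\end{lemma}

\begin{proof}
Read group numbers modulo 3. The boundaries between consecutive slots correspond first to the triples and then to the elements, in any order. For each triple $(a_1,a_2,a_3)$ and each $g\in\{1,2,3\}$, one task with list $\{g,g+1\}$ runs from the boundary of the triple to the boundary of $a_g$. Call this task \emph{selected} if it is given to $g$.

The target starts at zero and increases by $\e_1+\e_2+\e_3$ at the boundary of each triple. At the boundary of an element $a\in A_g$, it decreases by $\e_g+(n_a-1)\e_{g+1}$. Its entries always sum to the number of active tasks, and it returns to zero because the three sets have equal size.

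The deviation vanishes everywhere if and only if the load and the target change equally at every boundary. At a triple, this means that its three tasks go to three different groups, so that all or none of them are selected. At an element, it means that exactly one of the tasks that end there is selected. These conditions say that the selected triples form a perfect matching.
\end{proof}

\begin{theorem}\label{thm:hard}
For every fixed $k\ge4$, it is NP-hard to find a fair assignment with fewer than $\FAIR+k(k-3)/16$ workers. This holds even if every list contains at most two groups and at some time no task is active.
\end{theorem}

\begin{proof}
Let $W$ be the concatenation of one copy of the pattern of Lemma~\ref{lem:3dm} for each set of three groups, and let $N:=k^4$. For fixed $k$, the pattern $W^N$ has polynomial size. Let $M$ be its number of slots and $Q$ the largest entry of its targets. Turn slot $t$ into the interval $(t,t+1)$, add $Q-m_g(t)$ tasks with list $\{g\}$ on this interval for each $g$, and set $T:=M+1$. No task is active during $(M,M+1)$, so Theorem~\ref{thm:lr} gives
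\[
\FAIR=kQ+\min_y\sum_gD_g(y),
\]
where $y$ ranges over the allocations of $W^N$. If there is a perfect matching, then using it in every copy gives $\FAIR=kQ$. It remains to show that otherwise $\sum_gD_g(y)\ge k(k-3)/16$ for every $y$.

Suppose that there is no perfect matching and that some $y$ violates this bound. Let $S_0,\dots,S_N$ be as in Lemma~\ref{lem:nest}. Every $s\in S_N$ is an integer vector with sum zero, so
\begin{equation}\label{eq:norm}
\|s\|_1\le2\sum_gD_g(y)<k(k-3)/8.
\end{equation}
The integers $\max_{s\in S_j}\|s\|_2^2$ are thus nondecreasing in $j$ and smaller than $N$. Hence, for some $j<N$, a point $s\in S_j$ has the largest Euclidean norm in $S_{j+1}$.

Suppose that three coordinates of $s$ are equal. By Lemmas~\ref{lem:nest} and~\ref{lem:3dm}, the set $S_{j+1}$ contains a point $s+\delta$, where $\delta$ is nonzero, is supported on these three coordinates, and has sum zero. Then $\delta$ is orthogonal to $s$, so $s+\delta$ has a larger norm than $s$, which is impossible.

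Each integer therefore occurs at most twice in $s$, and at most $4a+2$ coordinates have absolute value at most $a$. It follows that the $i$-th smallest absolute value is at least $(i-2)/4$. Summing over $i=1,\dots,k$ gives $\|s\|_1\ge k(k-3)/8$, which contradicts \eqref{eq:norm}.
\end{proof}

When at some time no task is active, the periods do not interact, and $\OPT=\FAIR$ is the optimal value of a TFISP instance. Corollary~\ref{cor:upper} and Theorem~\ref{thm:hard} thus also show that, unless $\mathrm{P}=\mathrm{NP}$, the best additive error achievable in polynomial time for minimizing the number of machines in the TFISP with $k$ machine classes is $\Theta(k^2)$. We leave the best constant open.

\section{Fair versus Balanced Assignments}\label{sec:balanced}

Definition~\ref{def:fair} places every task in the roster of one group. We finally consider a weaker requirement, under which groups may share a task. Call an assignment \emph{balanced} if, for every task $i$ and every worker, the fraction of the first $r$ occurrences of $i$ performed by that worker converges as $r\to\infty$, and the limit depends only on $i$ and the group of the worker. For one group, this is the notion of \cite{gm}. Let $\BAL$ be the smallest number of workers in a balanced assignment. Every fair assignment is balanced, so $\OPT\le\BAL\le\FAIR$.

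\begin{theorem}\label{thm:balanced}
Every instance satisfies $\BAL\le\OPT+k$.
\end{theorem}

\begin{proof}
Let $q$ be optimal group sizes. By Lemma~\ref{lem:average}, some sequence of allocations with period $P$ respects $q$. The occurrences that this sequence gives to group $g$ form a set of tasks with period $PT$ and load at most $q_g$. By Theorem~\ref{thm:lr}, applied with period $PT$, they have a cyclic roster with at most $q_g+1$ workers. All workers in this roster perform each original task with the same long-run frequency.
\end{proof}

One extra worker per group is thus enough if tasks may alternate between rosters. The quadratic part of the price of fairness is the cost of keeping each task in the same roster in every period. Combining Theorems~\ref{thm:main} and~\ref{thm:balanced} shows that the equality $\BAL=\FAIR$, which holds for one group \cite{gm,lr}, fails in the worst case as soon as some group shares tasks with two others.

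\begin{corollary}
For every graph $G$, some instance with qualification graph $G$ satisfies $\FAIR-\BAL\ge\Pi(G)-k$. In particular, for every $k\ge3$ there is an instance with $k$ groups in which a balanced assignment needs at least $k(k-2)$ fewer workers than any fair assignment.
\end{corollary}

\end{document}
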